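\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\dD}{d^{\mathcal{D}}}
\newcommand{\eps}{\varepsilon}
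\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\Nw}{N_{\mathrm{weak}}}

\title{The Price of Weak Realizability in Offline Reinforcement Learning:\\ A Tight Lower Bound for Every Choice of Target}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When logged data cover one optimal policy, offline reinforcement learning needs only $O(\eps^{-2})$ samples if the value functions of all candidate policies are realizable. Methods that realize just a few fixed targets (weak realizability) have slower rates, or need gaps or extra coverage, and a series of works has looked for better targets. We prove that no choice of target reaches $\eps^{-2}$. Let the target be an arbitrary function of the MDP and the data distribution, with any bounded number of bits per state-action pair. Once the effective horizon is logarithmic in $1/\eps$, every learner needs $\widetilde\Omega(C\log M/\eps^{3})$ samples, where $C$ is the concentrability and $M$ is the size of the class. This holds even with full trajectories and a known data distribution. At a fixed discount $\gamma$, the exponent exceeds two whenever $C\gamma^4>1$. An algorithm with two realizable functions matches the cubic bound up to horizon and logarithmic factors. Three is therefore the optimal exponent for the whole family of weak realizability assumptions. The main tool is a masking lemma, which couples a list of MDPs so that no bounded summary of them helps to interpret the data.
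\end{abstract}

\section{Introduction and related works}

Offline reinforcement learning (RL) asks for a good policy from logged data, with no further interaction. In large state spaces, a guarantee rests on two assumptions. One says which policies the data cover, and the other says which functions the learner can represent. Much of the theory is an effort to weaken both at once \citep{CJ19}.

For the \emph{dataset}, the standard weak assumption is single-policy concentrability: the occupancy of an optimal policy is at most $C$ times the data distribution.

For the \emph{function classes}, we use the terminology of \citet{Mao23}. A \emph{strong} (or completeness-type) assumption asks one class to contain a function for every member of a class. Examples are Bellman completeness and the realizability of $Q_\pi$ for every candidate $\pi$. A \emph{weak} assumption asks the classes to contain a few \emph{targets} that are fixed by the problem, such as $Q^\star$ or an optimal density ratio. Weak assumptions are the analogue of realizability in supervised learning, because enlarging a class never breaks them.

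With strong assumptions, single-policy concentrability gives the optimal sample complexity $\eps^{-2}$ \citep{JH20,Xie21,Ras23,Ozd23,Zhu23}. With weak assumptions, the known results each give something up. \citet{Zhan22} realize a regularized primal-dual pair and need $\eps^{-6}$ samples. \citet{CJ22}, \citet{Ozd23}, \citet{Ueh23} and \citet{Liu26} use gaps, margins or curvature, or they regularize the objective. \citet{Mao23} treats general MDPs with $\eps^{-4}$ samples, given a distribution that covers all near-optimal policies.

These works choose different targets, and the choice matters. The barrier of \citet{Fos22} for value functions disappears once a suitable density ratio is also realized \citep{Zhan22}. A lower bound for one target thus leaves the basic question open:
\begin{center}
\textit{Is there any weak realizability assumption under which single-policy concentrability\\ gives the optimal $\eps^{-2}$ sample complexity for general MDPs?}
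\end{center}
We show that there is none, and we find the best exponent that such an assumption can give. Our lower bound quantifies over all targets. A target may depend arbitrarily on the MDP, the data distribution, the accuracy and the sample size. We require only that its number of bits per state-action pair does not grow with the state space. Some such condition is necessary, since an unrestricted target can encode the model. Table~\ref{tab:compare} places the result among earlier ones.

\begin{table}[t]
\small\centering
\caption{Samples needed to compete with an optimal policy (conc.\ means concentrability).}
\label{tab:compare}
\begin{tabular}{llll}
\toprule
Result & Data and MDP & Function assumption & Samples\\
\midrule
\citet{JH20} & optimal conc. & strong & $O(\eps^{-2})$\\
\citet{Ras23} & optimal conc. & strong & $O(\eps^{-2})$\\
\midrule
\citet{Zhan22} & optimal conc. & weak: $w^\star_\alpha,v^\star_\alpha$ & $O(\eps^{-6})$\\
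\citet{CJ22} & optimal conc., gap & weak: $w^\star,Q^\star$ & depends on the gap\\
\citet{Mao23} & near-optimal covering & weak: $w^\star,\beta^\star,Q^\star$ & $O(\eps^{-4})$\\
\midrule
Theorem~\ref{thm:lower} & optimal conc. & weak: \emph{every} target & $\widetilde\Omega(\eps^{-3})$\\
Theorem~\ref{thm:upper} & optimal conc. & weak: two functions & $\widetilde O(\eps^{-3})$\\
\bottomrule
\end{tabular}
\end{table}

The paper makes three contributions.
\begin{itemize}
\item (Section~\ref{sec:lower}) We prove that every weak realizability assumption needs $\widetilde\Omega(C\log M/\eps^3)$ samples for classes of size $M$. This is the main result. It separates strong realizability from all weak assumptions at once.
\item (Section~\ref{sec:mask}) We prove a masking lemma that removes an arbitrary target from a lower-bound argument.
\item (Section~\ref{sec:upper}) We show that the bound is tight in $\eps$, $C$ and $\log M$, up to logarithms and powers of the horizon.
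\end{itemize}

\section{Preliminaries}

\paragraph{Markov decision processes (MDPs)}
An MDP $(\cS,\cA,P,R,\gamma,\mu_0)$ has finite state and action spaces, random rewards in $[0,1]$ with mean $\bar R(s,a)$, and effective horizon $H=1/(1-\gamma)$. A policy $\pi$ has return $J_\pi=\E_\pi[\sum_{t\ge0}\gamma^tr_t]$ and occupancy $d_\pi(s,a)=(1-\gamma)\sum_{t\ge 0}\gamma^t\PP_\pi(s_t=s,a_t=a)$. A stationary policy has value functions $V_\pi,Q_\pi$. The optimal return is $J^\star$. Logarithms are natural unless a base is shown.

\paragraph{Offline policy learning}
The learner knows the \emph{frame} $(\cS,\cA,\gamma,\mu_0,\pi_b)$, where $\pi_b$ is the behavior policy. An \emph{instance} on this frame is a triple $\cM=(P,R,\dD)$ with $\dD(s,a)=\mu^{\mathcal D}(s)\pi_b(a\mid s)$. The data are $N$ independent transitions $(s,a,r,s')$ with $(s,a)\sim\dD$. The learner may be randomized and may output a history-dependent policy.

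In the lower bound, $\dD=d_{\pi_b}$ and the learner receives $N$ full trajectories of $\pi_b$. This only helps it, because the transition at a geometric time in a trajectory is a sample from $d_{\pi_b}$.

\begin{assumption}[Single-policy concentrability]\label{ass:conc}
Some optimal policy $\pi^\star$ satisfies $d_{\pi^\star}\le C\dD$.
\end{assumption}

\paragraph{Weak realizability in general}
A \emph{$b$-bit target} is any map $\tau$ that assigns to each instance $\cM$ on the frame a function $\tau(\cM)\colon\cS\times\cA\to\{0,1\}^b$. The learner knows the map $\tau$ and receives a finite class $\cF$ of such functions, fixed before the data are drawn.

\begin{assumption}[Weak realizability of $\tau$]\label{ass:real}
$\tau(\cM)\in\cF$.
\end{assumption}

Let $\Nw(\eps,\gamma,C,M)$ be the least $N$ for which some $b<\infty$ has the following property. On every frame with discount $\gamma$, there are a $b$-bit target and a learner that achieve $J^\star-J_{\hat\pi}\le\eps$ with probability at least $0.99$, whenever Assumptions~\ref{ass:conc} and~\ref{ass:real} hold and $|\cF|\le M$. Thus $\Nw$ is the sample complexity of the best possible weak realizability assumption. The number $b$ may depend on $(\eps,\gamma,C,M)$ in any way.

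\begin{remark}[Real-valued targets]\label{rem:real}
Suppose that a method realizes $k$ functions with values in $[-B,B]$ and tolerates a misspecification $\zeta>0$ in the supremum norm. Here $k,B,\zeta$ can be anything independent of the state space. Rounding gives a target with $b=k\lceil\log_2(2B/\zeta+1)\rceil$, and a class $\cF$ gives $k$ component classes of size at most $|\cF|$. So the definition covers any finite list of bounded value functions, density ratios, multipliers or features, regularized or not. Some tolerance has to be required, because one exact real number can encode $(P,R)$, and model realizability gives $\eps^{-2}$ \citep{US22}.
\end{remark}

\paragraph{Strong realizability}
Our point of comparison is the following form of a result of \citet{JH20}. Appendix~\ref{app:helper} recalls its short proof.

\begin{proposition}\label{prop:strong}
Let $\Pi$ be a finite class of stationary policies, and let $\mathcal W,\mathcal Q$ be finite classes with values in $[0,C]$ and $[0,H]$. Suppose that $\pi^\star\in\Pi$, that $d_{\pi^\star}=w^\star\dD$ for some $w^\star\in\mathcal W$, and that $Q_\pi\in\mathcal Q$ for all $\pi\in\Pi$. Then $O(C^2H^4\eps^{-2}\log(2|\Pi||\mathcal W||\mathcal Q|/\delta))$ transitions give an $\eps$-optimal policy with probability at least $1-\delta$.
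\end{proposition}

\section{From weak targets to good policies, the minimum price}\label{sec:lower}

\begin{theorem}[Lower bound for every target]\label{thm:lower}
Let $\gamma\in(0,1)$, and let $C,G\ge2$ and $m,b\ge1$ be integers. Put $D=1+\lceil2\log_CG\rceil$, and let
\[
N\le\frac{CmG^3}{64D}.
\]
There is a frame with discount $\gamma$, $C$ actions and uniform $\pi_b$, and a distribution $\dD$, with the following property. For every $b$-bit target $\tau$ and every learner, there are an instance $\cM$ and a class $\cF$ such that
\begin{enumerate}
\item $d_{\pi_b}=\dD$, and every optimal policy satisfies $d_{\pi^\star}\le C\dD$;
\item $\tau(\cM)\in\cF$ and $|\cF|\le(2G+1)^m$;
\item given $\cF$ and $N$ trajectories, with probability at least $1/90$ the learner's policy satisfies
\[
J^\star-J_{\hat\pi}>\frac{\gamma^D}{80G}.
\]
\end{enumerate}
\end{theorem}

One should read $G\approx1/\eps$ and $m\approx\log M$, up to logarithms. Neither bound depends on $b$. In particular, the target may hold the value functions of far more than $|\cF|$ policies, chosen with full knowledge of the MDP. The advantage in Proposition~\ref{prop:strong} comes entirely from choosing those policies after seeing the class.

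Section~\ref{sec:dilemma} explains the idea, Section~\ref{sec:instances} builds the instances, and Section~\ref{sec:mask} proves the theorem from two lemmas.

\subsection{The dilemma of a small bonus}\label{sec:dilemma}

Suppose that an episode starts in one of $G$ blocks. Each block consists of $D$ decisions and a final guess. Every state displays an action, called its key. In a \emph{safe} block, playing the key earns a bonus $\Delta\approx1/G$ and keeps the state distribution equal to that of the data. One block may be a \emph{trap}. There the bonus goes to another action, and playing the key $D$ times leads to a set of data mass $C^{-D}$, on which the learner cannot know the right guess. This last step is the uncovered-state example of \citet{Zhan22}, \citet{CJ22} and \citet{Mao23}.

A learner that avoids the keys loses about $\Delta$ when there is no trap. A learner that follows them loses about $1/G$ when there is one. Locating the trap from rewards takes about $CG/\Delta^2\approx CG^3$ trajectories.

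The difficulty is that the target of the trap MDP could mark the states on the dangerous path. We respond in two steps. First, every state gets $L$ keys, and in a trap each key leads to its own rare set. The trap MDP then carries no information about which key the \emph{other} members of $\cF$ recommend.

This is not enough, because the learner can compare members of $\cF$. If each target stores the parity of the marks of all its dangerous paths, the difference of two targets isolates the one that matters. So we also let the MDPs differ on a random fraction $p$ of the paths. A target can be tuned to any one value of $p$. An entropy argument shows that it cannot be tuned to all of them.

\subsection{The hard instances}\label{sec:instances}

Let $\cA=\mathbb Z/C\mathbb Z$, $\Delta=1/(8G)$ and $\rho=1/(2D)$. The definition of $D$ gives
\begin{equation}\label{eq:D}
2\le D\le2G,\qquad C^{-D}\le\frac1{CG^2}.
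\end{equation}
The \emph{blocks} are $i\in\cI=[m]\times[G]$, arranged in $m$ groups of $G$. Each block has \emph{tracks} $k\in[L]$, where $L$ is chosen in Lemma~\ref{lem:mask}.

\paragraph{States}
A \emph{slot} is a matrix $y=(y_{k,t})\in\cA^{[L]\times\{0,\dots,D-1\}}$, so there are $n=C^{LD}$ slots. At layer $h\in\{0,\dots,D-1\}$, the \emph{key} and the \emph{flag} of track $k$ are
\[
x_k(y)=y_{k,0},\qquad z_{h,k}(y)=\one\{y_{k,1}=\dots=y_{k,h}=0\}.
\]
All flags equal $1$ at layer $0$. For a uniform slot, the $2L$ keys and flags are independent, the keys are uniform, and the flags are $\Ber(C^{-h})$. We also put $x_0(y)=0$.

The states are the triples $(i,h,y)$ with $h<D$, the final states $(i,D,z)$ with $z\in\{0,1\}^L$, and an absorbing state with reward zero. The distribution $\mu_0$ is uniform on layer $0$.

\paragraph{Dynamics}
A parameter $\omega$ gives each block an \emph{idle track} $e_i\in\{0,1,\dots,L\}$, where $0$ means none, and an \emph{answer table} $\chi_i\colon\{0,1\}^L\to\cA$. Action $a$ at $(i,h,y)$ has the following effect, with all draws independent.
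\begin{itemize}
\item The reward is $\Ber\big(\tfrac12+\Delta\one\{a=x_{e_i}(y)\}\big)$. We call $x_{e_i}(y)$ the \emph{favored} action.
\item Each track $k$ tosses a coin that lands heads with probability $\rho$. The track is \emph{refreshed} if its coin lands heads or $k=e_i$.
\item A refreshed track gets a new flag $z'_k\sim\Ber(C^{-h-1})$. Any other track gets $z'_k=z_{h,k}(y)\one\{a=x_k(y)\}$.
\item If $h<D-1$, the next state is $(i,h+1,y')$, where $y'$ is uniform among the slots whose flags at layer $h+1$ are $z'$. If $h=D-1$, it is $(i,D,z')$.
\end{itemize}
At $(i,D,z)$ the reward is $\one\{a=\chi_i(z)\}$, and the process is then absorbed.

Finally, let $\sigma=(\sigma_{i,h})_{i\in\cI,h<D}$ be permutations of the slots. The instance $\cM_{\omega,\sigma}$ is this MDP with each state $(i,h,y)$ renamed $(i,h,\sigma_{i,h}(y))$, together with $\dD=d_{\pi_b}$. The learner sees \emph{names}, not slots. Final states are not renamed.

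\begin{lemma}[Coverage]\label{lem:cover}
Fix, for each layer $h<D$, whether to act uniformly or to play the favored action. Conditionally on the block and on all coins, the slot at each layer is uniform and the final flags are independent $\Ber(C^{-D})$. Consequently $d_{\pi_b}$ does not depend on $(\omega,\sigma)$, and every optimal policy satisfies $d_{\pi^\star}\le Cd_{\pi_b}$.
\end{lemma}
\begin{proof}
Suppose that the slot at layer $h$ is uniform. Under either rule, the action is independent of the keys and flags of the non-idle tracks. So the products $z_{h,k}\one\{a=x_k\}$, $k\ne e_i$, are independent $\Ber(C^{-h-1})$. Refreshing preserves this law, and the first claim follows by induction.

Playing the favored actions and then the answer $\chi_i(z)$ attains the largest possible mean reward at every step. Hence every optimal policy does so almost surely. Such a policy has the same state occupancy as $\pi_b$, and $\pi_b(a\mid s)=1/C$.
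\end{proof}

\paragraph{A random list of instances}
For each block, draw a uniform track $j_i\in[L]$ and a uniform table $\beta_i\colon\{0,1\}^L\to\cA$. Let
\[
\Theta=\big(\{0\}\cup([G]\times\{0,1\})\big)^m .
\]
In \emph{world} $\theta\in\Theta$, block $(g,l)$ is a trap with sign $\xi$ if $\theta_g=(l,\xi)$, and is safe otherwise. The parameter $\omega^\theta$ is given by
\[
(e_i,\chi_i)=\begin{cases}(j_i,\ \beta_i)&\text{if $i$ is safe},\\ (0,\ z\mapsto\beta_i(z)+\xi z_{j_i})&\text{if $i$ is a trap with sign $\xi$}.\end{cases}
\]
The table of a trap is uniform whatever $j_i$ is. Therefore, \emph{given $\omega^\theta$, the tracks $j_i$ of the traps are independent and uniform}.

Next we couple the names across worlds. For $U\subseteq\cI\times[L]$, the \emph{$U$-label} of $(i,h,y)$ consists of all its keys and of the flags $z_{h,k}(y)$ with $(i,k)\notin U$. Let $Y_U(\sigma)$ be the table that gives, for every block, layer and name, the $U$-label of the underlying slot.

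Fix $p\in(0,1]$. Let $U^0$ contain each pair independently with probability $p$, and put $U=U^0\cup\{(i,j_i):i\in\cI\}$. Draw a uniform $\sigma$ and put $Y=Y_U(\sigma)$. For each $\theta$ independently, draw $\sigma^\theta$ uniformly subject to $Y_U(\sigma^\theta)=Y$. Each $\sigma^\theta$ is then uniform and independent of $(j,\beta,U)$. Define
\[
\cM^\theta=\cM_{\omega^\theta,\sigma^\theta},\qquad f^\theta=\tau(\cM^\theta),\qquad\cF=\{f^\theta:\theta\in\Theta\},\qquad\Xi=\big(j,\beta,U,Y,(f^\theta)_{\theta\in\Theta}\big).
\]
Every $\cM^\theta$ satisfies items 1 and 2 of Theorem~\ref{thm:lower} with this class.

\subsection{Dealing with an arbitrary target}\label{sec:mask}

The \emph{masked environment} of $(\omega,U,Y)$ runs the same dynamics on slots. At each visit, it displays a fresh uniform name among those to which $Y$ assigns the $U$-label of the current slot. Everything else is displayed unchanged. It uses no information about the permutations beyond $Y$, so the targets say nothing more about it.

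Define the \emph{loss} of a trajectory in world $\theta$ as
\[
\Delta\,\one\{\text{its block $i$ is safe and $a_h\ne x_{j_i}$ for some $h<D$}\}+\one\{\text{its block is a trap and $a_D$ is the wrong answer}\}.
\]
This is a function of $\theta$, $\Xi$ and the displayed trajectory, with values in $[0,1]$. Give $\theta$ the following prior, independently of $\Xi$: the coordinates are independent, and each is $0$ with probability $1/2$ and is otherwise uniform on $[G]\times\{0,1\}$.

\begin{lemma}[The masked problem is hard]\label{lem:hard}
Let $N\le CmG^3/(64D)$. Suppose that a learner receives $\Xi$ and $N$ masked trajectories of $\pi_b$ from world $\theta$, and that its policy is run in the same masked environment. Its expected loss is at least $1/(32G)$.
\end{lemma}

\begin{lemma}[Masking]\label{lem:mask}
For all $T\ge1$ and $\eta\in(0,1)$ there is an $L$ with the following property. For every $b$-bit target there is a $p$ such that, for all $\theta\in\Theta$,
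\[
\TV\big(\Law(\Xi,Z^\theta),\ \Law(\Xi,\widetilde Z^\theta)\big)\le\eta .
\]
Here $Z^\theta$ consists of $T$ trajectories of $\pi_b$ in $\cM^\theta$, and $\widetilde Z^\theta$ consists of $T$ trajectories of $\pi_b$ in the masked environment of $(\omega^\theta,U,Y)$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lower}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply Lemma~\ref{lem:mask} with $T=N+1$ and $\eta=C^{-D-1}/(160G)$. This fixes $L$, and hence the frame, independently of the target and the learner.

Let $X$ be the expected loss of the learned policy $\hat\pi$ in $\cM^\theta$. Train on the first $N$ trajectories and evaluate on the last one by importance weighting. Then $\E X$ is the expectation of the loss of the last trajectory times $\prod_{h=0}^{D}C\hat\pi(a_h\mid\text{history})$. This variable lies in $[0,C^{D+1}]$ and is a function of $(\theta,\Xi,Z^\theta)$ and the learner's random seed. The same function of $(\theta,\Xi,\widetilde Z^\theta)$ has as its mean the masked loss of Lemma~\ref{lem:hard}. Therefore
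\[
\E X\ge\frac1{32G}-\frac1{160G}=\frac1{40G}.
\]
At most a fraction $1/G$ of the blocks are traps, so $X\le\Delta+1/G=9/(8G)$. It follows that $X>1/(80G)$ with probability at least $1/90$.

By the proof of Lemma~\ref{lem:cover}, an unfavored action at layer $h$ costs $\gamma^h\Delta$ and a wrong answer costs $\gamma^D$. Hence $J^\star-J_{\hat\pi}\ge\gamma^DX$. Finally, fix a realization of $\theta$ and of the list for which the conditional probability of $X>1/(80G)$ is at least $1/90$.
\end{proof}

\begin{remark}[Other assumptions that the instances satisfy]\label{rem:extra}
In these instances $Q^\star$ and the density ratio of a deterministic optimal policy take $O(D)$ values, which do not depend on $L$. So their \emph{exact} realizability can be added to any target. The state distribution of the data equals that of every optimal policy, which is the all-optimal concentrability of \citet{Mao23} with constant one. If $H\ge2(D+1)$, the optimal policy restarted from $\dD$ is also covered, as \citet{Ueh23} and \citet{Mao23} require. Indeed, by Lemma~\ref{lem:cover} its density ratio is at most $C(h+1)/H$ at layer $h$, and at most $C\gamma^{-D-1}\le2C$ at the absorbing state.
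\end{remark}

\section{Algorithm and analysis}\label{sec:upper}

We now give a target that attains the exponent three, which shows that Theorem~\ref{thm:lower} is tight. Section~\ref{sec:target} defines the target and the algorithm, Section~\ref{sec:finite} states the guarantees, and Section~\ref{sec:compare} discusses related results. The proofs of the lemmas are in Appendix~\ref{app:upper}.

\subsection{The target and the test}\label{sec:target}

Following \citet{Lee21} and \citet{Zhan22}, we regularize the linear program of the MDP. For $\alpha\in(0,1]$, put $\psi(x)=0$ for $x\le0$, and
\[
\psi(x)=\min\Big\{2C,\ \frac\alpha H\big(e^{x/\alpha}-1\big)\Big\}\Big(1+\frac xH\Big)\quad\text{for }x>0 .
\]
Let $\Psi(x)=\int_0^x\psi$ and $A_v(s,a)=\bar R(s,a)+\gamma(Pv)(s,a)-v(s)$. From now on, $\E$ without a subscript is the expectation over one data transition $(s,a,r,s')$. Choose
\begin{equation}\label{eq:target}
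v^\circ\in\argmin_{v\colon\cS\to[0,H]}\ (1-\gamma)\E_{\mu_0}v+\E\,\Psi(A_v(s,a)).
\end{equation}
The target is $f^\circ=(v^\circ,A^\circ)$, where $A^\circ=A_{v^\circ}$.

A \emph{candidate} is a pair $f=(v,A)$ with $v\colon\cS\to[0,H]$ and $A\colon\cS\times\cA\to[-H,H]$. Its weight is $w=\psi(A)$, and its residual is $e_f=r+\gamma v(s')-v(s)-A(s,a)$. We write $w^\circ=\psi(A^\circ)$. For a function $u$ on states, let $\nabla u=\gamma u(s')-u(s)$.

For two candidates $f,f'$, put $u=v-v'$, $\kappa=1/(16H^2)$ and $\phi=w-w'+2\kappa(w+w')u(s)$. Define
\[
X(f,f')=(1-\gamma)\E_{\mu_0}[u+\kappa u^2]+w\,\nabla(u+\kappa u^2)-\phi\,e_f,\qquad W(f,f')=X(f,f')-X(f',f).
\]
The statistic $X(f,f')$ tests the flow equation and the Bellman equation of $f$ in directions supplied by $f'$. The terms with $\kappa$ make the mean of $W(f,f^\circ)$ control its variance.

\begin{algorithm}[h]
\caption{Pairwise test for a regularized target}\label{alg}
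\KwIn{Dataset $\mathcal D$, class $\cF$ of candidates, parameters $C$ and $\alpha$}
Compute the average $\widehat W(f,f')$ of $W(f,f')$ over $\mathcal D$, for all $f,f'\in\cF$\;
Select $\hat f=(\hat v,\hat A)\in\argmin_{f\in\cF}\max_{f'\in\cF}\widehat W(f,f')$, and put $\hat w=\psi(\hat A)$\;
\KwOut{$\hat\pi(a\mid s)\propto\pi_b(a\mid s)\hat w(s,a)$, arbitrary where the normalizer is zero}
\end{algorithm}

\subsection{Finite-sample guarantee}\label{sec:finite}

\begin{theorem}[A matching upper bound]\label{thm:upper}
There is an absolute constant $c_0$ such that the following holds. Let $\eps,\delta\in(0,1)$, $C\ge1$ and $\alpha=\eps/(c_0H\log(2CH/\eps))$. Suppose that $\cF$ contains a candidate within $\zeta=\alpha^3/(c_0CH^2)$ of $f^\circ$ in the supremum norm, and that
\[
N\ge c_0CH^3\alpha^{-3}\log(|\cF|/\delta).
\]
Then, with probability at least $1-\delta$, the output of Algorithm~\ref{alg} satisfies $J_\pi-J_{\hat\pi}\le\eps$ for every policy $\pi$ with $d_\pi\le C\dD$.
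\end{theorem}

The proof passes through the squared Hellinger error $\mathsf h=\E(\sqrt{\hat w}-\sqrt{w^\circ})^2$.

\begin{lemma}[Estimating the weight]\label{lem:est}
Under the conditions of Theorem~\ref{thm:upper}, $\mathsf h\le4\alpha/H$ with probability at least $1-\delta$.
\end{lemma}

\begin{lemma}[From weights to returns]\label{lem:policy}
If $d_\pi\le C\dD$, then $(1-\gamma)(J_\pi-J_{\hat\pi})\le\alpha\log(1+2CH/\alpha)+11H\mathsf h$.
\end{lemma}

Together the lemmas give $J_\pi-J_{\hat\pi}\le H\alpha\,[44+\log(1+2CH/\alpha)]$. This is at most $\eps$ when $c_0$ is large, which proves Theorem~\ref{thm:upper}. We can now state the price of weak realizability.

\begin{corollary}[The best weak realizability assumption]\label{cor:main}
Let $C\ge2$ be an integer, $\eps\le1/320$ and $M\ge1/\eps$.
\begin{enumerate}
\item[(a)] If $H\ge4\log_2(1/\eps)$, then for absolute constants $c,c'>0$,
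\[
c\,\frac{C\log M}{\eps^3\log^2(1/\eps)}\ \le\ \Nw(\eps,\gamma,C,M)\ \le\ c'\,\frac{CH^6\log^3(CH/\eps)\log M}{\eps^3}.
\]
The upper bound holds for every $\gamma$.
\item[(b)] Fix any $\gamma$ and $C$, and let $\lambda=1+2\log_C(1/\gamma)$. As $\eps\to0$, $\Nw=\Omega\big(\eps^{-3/\lambda}/\log(1/\eps)\big)$.
\end{enumerate}
\end{corollary}
\begin{proof}
For the upper bound, round $f^\circ$ to a grid of mesh $\zeta$. This is a target with $b=O(\log(CH/\eps))$. Discard the members of $\cF$ that do not encode candidates, and apply Theorem~\ref{thm:upper}.

For the lower bound in (a), apply Theorem~\ref{thm:lower} with $G=\lfloor1/(160\eps)\rfloor$ and $m=\lfloor\log M/\log(2G+1)\rfloor$. Then $m\ge\log M/(2\log(1/\eps))$ and $D+1\le2\log_2(1/\eps)$. Hence $\gamma^D\ge1/2$ and $\gamma^D/(80G)\ge\eps$.

For (b), take $m=1$ and $G=\lfloor(\gamma^2/(80\eps))^{1/\lambda}\rfloor$, and use $\gamma^D\ge\gamma^2G^{1-\lambda}$.
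\end{proof}

\begin{remark}[Fixed horizon]
The exponent $3/\lambda$ exceeds two exactly when $C\gamma^4>1$. With two actions, $C=2$ and $\gamma=0.99$, it exceeds $2.9$. It tends to three as $\gamma\to1$ or $C\to\infty$. So no weak realizability assumption gives a bound $F(\gamma,C)\,\mathrm{polylog}(M)\,\eps^{-t}$ with $t<3$, however fast the function $F$ grows.
\end{remark}

\subsection{Comparison with related works}\label{sec:compare}

\paragraph{Lower bounds for particular targets}
\citet{Fos22}, \citet{Jia24} and \citet{Liu26} prove hardness when value functions are realizable. We borrow their device of hiding latent structure behind random state names. Their arguments use the fact that the given functions ignore this structure, whereas our target may be designed to expose it. \citet{Ras23} show that a specific behavior-regularized algorithm has a suboptimal rate. Theorem~\ref{thm:lower} applies to all algorithms and all regularizers.

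\paragraph{Lower bounds through models}
\citet{Mao24} obtain generic lower bounds by transferring hardness from model classes. That route cannot give Theorem~\ref{thm:lower}, since model classes achieve $\eps^{-2}$ in our setting \citep{US22}. Our class $\cF$ consists of the targets of $|\Theta|$ valid models. The theorem therefore also separates model-based learning from learning with any bounded summary of the models. \citet{Sun19} proved an online separation of this kind for summaries built from optimal values and policies.

\paragraph{Sources of the techniques}
Choosing a scale at which an entropy increment is small is familiar from pinning arguments \citep{Mon08,RT12}. The idea that bounded advice about a random function says little about a few fresh points appears in cryptography \citep{Unr07}. A class with one correct member resembles the competing provers of \citet{Can25}, here without interaction. In the upper bound, pairwise comparison of candidates follows \citet{XJ21}. Second-order bounds on the return, in the spirit of Lemma~\ref{lem:policy}, appear in \citet{FBM24} and \citet{Liu26}.

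\paragraph{Limitations}
The hard state space is very large: with the other parameters fixed, it is doubly exponential in $b$. The theorem does not cover methods that rely on unbounded precision (Remark~\ref{rem:real}). The horizon factor in Corollary~\ref{cor:main} is not matched. Algorithm~\ref{alg} compares all pairs of candidates, so it is only a statistical result.

\section{Conclusion and further work}

Under single-policy concentrability, the best weak realizability assumption has sample-complexity exponent three, while strong realizability has exponent two. A better choice of value function, density ratio or regularizer cannot close this gap. The optimal rate requires something of another kind, such as more coverage, a restriction on the MDP, a model, or an assumption that refers to the class itself.

Two questions remain. The first is the exact exponent at fixed $\gamma$ and $C$, which we place between $3/\lambda$ and $3$. The second is how fast the number of bits per state must grow with $|\cS|$ before $\eps^{-2}$ becomes possible.

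\appendix

\section{Notations}

\begin{center}\small
\begin{tabular}{ll}
\toprule
$m,\ G,\ D$ & number of groups, blocks per group, and decisions before the final answer\\
$L,\ n$ & number of tracks per block, and of slots per block and layer\\
$x_k,\ z_{h,k}$ & key and flag of track $k$\\
$\omega,\ \sigma$ & idle tracks and answer tables; renaming of the slots\\
$j_i$ & the track that is idle when block $i$ is safe\\
$U,\ Y_U$ & tracks whose flags are not shared across worlds; table of the shared labels\\
$\Xi$ & the shared randomness together with the list of targets\\
$\mathrm{Ent},\ \mathrm I$ & Shannon entropy and mutual information\\
$f^\circ=(v^\circ,A^\circ),\ w^\circ$ & the target of Section~\ref{sec:upper} and its weight\\
\bottomrule
\end{tabular}
\end{center}

\section{Helper lemmas}\label{app:helper}

\subsection{Properties of $\psi$ and of the target}

\begin{lemma}\label{lem:link}
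On $[-H,H]$, the function $\psi$ is nondecreasing, at most $4C$, and $(10C/\alpha)$-Lipschitz. For $x,x'\in[-H,H]$, put $w=\psi(x)$, $w'=\psi(x')$ and $\mathsf d=(w-w')(x-x')$. Then
\[
\textup{(i)}\ (w+w')(x-x')^2\le4H\mathsf d,\qquad
\textup{(ii)}\ (w-w')^2\le\frac{10C}{\alpha}\mathsf d,\qquad
\textup{(iii)}\ (\sqrt w-\sqrt{w'})^2\le\frac{2\alpha}H+\frac{2\mathsf d}\alpha .
\]
\end{lemma}
\begin{proof}
Monotonicity and the bound $4C$ are clear. For (i), we may assume that $x<x'$ and $x'>0$. The first factor of $\psi$ is nondecreasing, so $w/w'\le(H+x)/(H+x')$. This also holds for $x\le0$. Hence $w'-w\ge w'(x'-x)/(2H)$, and (i) follows from $w'\ge(w+w')/2$.

Let $\nu=\alpha/H$. Almost everywhere on $[-H,H]$,
\[
\psi'\le(\psi+2\nu)/\alpha+\psi\le2(\psi+\nu)/\alpha\le10C/\alpha .
\]
So $\log(\psi+\nu)$ is $(2/\alpha)$-Lipschitz. The logarithmic mean is at most the arithmetic mean, which gives
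\[
\mathsf d\ge\frac\alpha2(w-w')\log\frac{w+\nu}{w'+\nu}\ge\frac{\alpha(w-w')^2}{w+w'+2\nu}.
\]
This implies (ii). If $w+w'\le2\nu$, the left side of (iii) is at most $2\nu$. Otherwise it is at most $(w-w')^2/(w+w')\le2\mathsf d/\alpha$.
\end{proof}

\begin{lemma}\label{lem:kkt}
If $u\colon\cS\to\mathbb R$ satisfies $u(s)\le0$ whenever $v^\circ(s)=0$, then $(1-\gamma)\E_{\mu_0}u+\E[w^\circ\nabla u]\le0$.
\end{lemma}
\begin{proof}
Replacing any $v\ge0$ by $\min\{v,H\}$ does not increase the objective in \eqref{eq:target}. Indeed, $A_v(s,\cdot)$ does not increase where $v(s)\le H$, and it becomes at most $1+\gamma H-H=0$ where $v(s)>H$. So $v^\circ$ minimizes the objective over all $v\ge0$. For small $t>0$ we have $v^\circ-tu\ge0$. The derivative of the objective in the direction $-u$ is therefore nonnegative, and this is the claim.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:strong}}
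Let $\mathcal L(\pi,w,q)=(1-\gamma)\E_{\mu_0}q(s,\pi)+\E[w(s,a)(r+\gamma q(s',\pi)-q(s,a))]$. The Bellman equation gives $\mathcal L(\pi,w,Q_\pi)=(1-\gamma)J_\pi$ for all $w$. The flow equation gives $\mathcal L(\pi^\star,w^\star,q)=(1-\gamma)J^\star$ for all $q$. By Hoeffding's inequality, with probability at least $1-\delta$ the empirical version $\hat{\mathcal L}$ is uniformly within $e=O(CH\sqrt{\log(2|\Pi||\mathcal W||\mathcal Q|/\delta)/N})$ of $\mathcal L$. If $(\hat\pi,\hat w)$ maximizes $\min_q\hat{\mathcal L}$, then
\[
(1-\gamma)J_{\hat\pi}\ge\min_q\hat{\mathcal L}(\hat\pi,\hat w,q)-e\ge\min_q\hat{\mathcal L}(\pi^\star,w^\star,q)-e\ge(1-\gamma)J^\star-2e .
\]
The stated sample size makes $2He\le\eps$. \qed

\section{Detailed proofs for Section~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:hard}}

Condition on $\Xi$ and on the learner's seed. Both are independent of $\theta$. We use the following observation throughout. Since $(i,j_i)\in U$, the flag of track $j_i$ does not affect the displayed names. The keys are fresh and uniform at each layer, and the other tracks evolve in the same way whether block $i$ is safe or a trap. So the masked safe block and the masked trap differ only in the rewards and in the final flag $z_{j_i}$.

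\paragraph{Step 1: following the key is costly in a trap.}
Fix a policy $\hat\pi$ and a block $i$. Let $\varphi_i$ be the probability that $\hat\pi$ plays $x_{j_i}$ at all $D$ layers, when started in the masked safe block $i$. Let $\mathrm{err}_{i,\xi}$ be the probability of a wrong answer, when it is started in the masked trap $i$ with sign $\xi$. These numbers depend only on $\hat\pi$ and $\Xi$. We claim that
\begin{equation}\label{eq:err}
\mathrm{err}_{i,0}+\mathrm{err}_{i,1}\ge\varphi_i/4 .
\end{equation}
Take a displayed history, up to the action at layer $D-1$, in which every action equals $x_{j_i}$. Its probabilities in the trap and in the safe block differ only through the rewards, and each reward contributes a ratio of at least $1/(1+2\Delta)$. By \eqref{eq:D}, $(1+2\Delta)^{-D}\ge1-2D\Delta\ge1/2$. So in the trap, $\hat\pi$ plays $x_{j_i}$ throughout with probability at least $\varphi_i/2$.

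The coins of track $j_i$ are independent of this history. They all land tails with probability $(1-\rho)^D\ge1/2$. Hence the final flag $z_{j_i}$ equals $1$ with probability at least $\varphi_i/4$. The law of the trajectory up to and including the final action does not depend on $\xi$. When $z_{j_i}=1$, the final action is wrong for at least one sign. This proves \eqref{eq:err}.

\paragraph{Step 2: the data do not locate the trap.}
Fix a group $g$ and the other coordinates of $\theta$. Let $\PP_0$ and $\PP_{l,\xi}$ be the laws of the $N$ masked trajectories when $\theta_g=0$ and when $\theta_g=(l,\xi)$. Put $i=(g,l)$.

Modify both laws by setting the final flag $z_{j_i}$ in block $i$ to zero before the final reward is computed. By Lemma~\ref{lem:cover} and \eqref{eq:D}, the two modifications together cost at most
\[
\frac{2NC^{-D}}{mG}\le\frac{2N}{CmG^3}\le\frac1{64}
\]
in total variation.

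After this change, the states, actions and final rewards have the same joint law in both cases. Given these, the remaining rewards are independent. Their laws differ only at steps in block $i$ with $a\in\{0,x_{j_i}\}$, and the expected number of such steps is at most $2ND/(CmG)$. The Kullback--Leibler divergence between $\Ber(\frac12)$ and $\Ber(\frac12+\Delta)$ is at most $5\Delta^2$ in either direction. So the total divergence is at most $5ND/(32CmG^3)\le5/2048$. By Pinsker's inequality,
\begin{equation}\label{eq:tv}
\TV(\PP_0,\PP_{l,\xi})\le\frac1{64}+\frac{\sqrt5}{64}\le\frac1{16}.
\end{equation}

\paragraph{Step 3: averaging.}
Sum the expected losses of the $G$ blocks of group $g$, and average over $\theta_g$. Write $l$ for the block $(g,l)$. By \eqref{eq:tv} and \eqref{eq:err}, the result is at least
\begin{align*}
\frac\Delta2\sum_l\E_0[1-\varphi_l]+\frac1{4G}\sum_{l,\xi}\E_{l,\xi}[\mathrm{err}_{l,\xi}]
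&\ge\frac1{16G}\sum_l\E_0[1-\varphi_l]+\frac1{4G}\sum_l\Big(\frac{\E_0\varphi_l}4-\frac18\Big)=\frac1{32}.
\end{align*}
There are $m$ groups, and each block has initial probability $1/(mG)$. The expected loss is thus at least $1/(32G)$. \qed

\subsection{Proof of Lemma~\ref{lem:mask}}

\paragraph{Parameters.}
We have $|\cS|=|\cI|(Dn+2^L)+1\le2|\cI|Dn$. A $b$-bit target therefore has entropy at most $Bn$, where $B=2bC|\cI|D$ does not depend on $L$. Put
\[
q=\rho^{TD},\qquad\upsilon=\frac{\eta}{12DT^2}.
\]
First choose an integer $K$, and then choose $L$, so large that
\begin{equation}\label{eq:params}
\sqrt{\frac{|\Theta|B}{2K\upsilon}}\le\frac\eta3,\qquad\frac{m}{2\sqrt{q^KL}}\le\frac\eta6,\qquad n=C^{LD}\ge\frac1\upsilon .
\end{equation}
Let $n_0=\lceil\upsilon n\rceil\le2\upsilon n$.

Steps 1--4 concern an \emph{auxiliary experiment} for each world $\theta$. Draw $\omega$ with the law of $\omega^\theta$. Independently, draw a uniform $\sigma$ and a set $U^0$ of density $p$. Put
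\[
U=U^0\cup\mathrm{Idle}(\omega),\qquad\mathrm{Idle}(\omega)=\{(i,e_i):e_i\ne0\},\qquad f=\tau(\cM_{\omega,\sigma}).
\]
The only change from the actual construction is that the tracks $j_i$ of the traps are not added to $U$. Step 5 puts them back.

\paragraph{Step 1: a scale at which the target is uninformative.}
Toss all coins in advance, one for each of the $T$ trajectories, each of the $D$ steps and each pair $(i,k)$. Call this array $E$. Let $U'\subseteq U$ consist of $\mathrm{Idle}(\omega)$ and the pairs in $U$ whose $TD$ coins all land heads. Then $(\omega,U',\sigma)$ is distributed as in the auxiliary experiment with density $qp$.

Let $\cG=(\omega,U,E,Y_U)$ and $F_\theta(p)=\mathrm{Ent}(f\mid\omega,U,Y_U)$. The permutations $\sigma$ are independent of $(\omega,U,E)$. Given these variables, $Y_U$ is a function of $Y_{U'}$. Hence $\mathrm{Ent}(f\mid\cG)=F_\theta(p)$ and $\mathrm{Ent}(f\mid\cG,Y_{U'})=F_\theta(qp)$, that is,
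\[
\mathrm I(f;Y_{U'}\mid\cG)=F_\theta(p)-F_\theta(qp).
\]
These differences are nonnegative. Their sum over $p\in\{1,q,\dots,q^{K-1}\}$ and $\theta\in\Theta$ telescopes to at most $|\Theta|Bn$. So one of these values of $p$ satisfies
\begin{equation}\label{eq:info}
\mathrm I(f;Y_{U'}\mid\cG)\le|\Theta|Bn/K\qquad\text{for every }\theta .
\end{equation}
Fix this $p$, and fix $\theta$.

\paragraph{Step 2: many copies of the data.}
Given $(\omega,U,E,\sigma)$, draw independent datasets $Z_1,\dots,Z_{n_0}$. Each consists of $T$ trajectories of $\pi_b$ in $\cM_{\omega,\sigma}$, and all of them use the coins $E$.

Their conditional law depends on $\sigma$ only through $Y_{U'}$. To see this, note that the tracks in $U'$ are refreshed at every step. Their flags at each layer $h<D$ are independent $\Ber(C^{-h})$ variables that affect nothing else. So, given the blocks, $U'$-labels, actions, rewards and final states, the visited slots are independent and uniform among the slots with those labels. The displayed names are then independent and uniform among the names with those labels, and $Y_{U'}$ determines these sets.

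Data processing and the chain rule now give $\sum_{t\le n_0}\mathrm I(f;Z_t\mid\cG,Z_{<t})\le\mathrm I(f;Y_{U'}\mid\cG)$. Choose the index $t$ with the smallest term. By \eqref{eq:info}, \eqref{eq:params} and the inequalities of Pinsker and Jensen,
\begin{equation}\label{eq:first}
\E\,\TV\big(\Law(Z_t\mid\cG,Z_{<t},f),\ \Law(Z_t\mid\cG,Z_{<t})\big)\le\sqrt{\frac{|\Theta|Bn}{2Kn_0}}\le\frac\eta3 .
\end{equation}

\paragraph{Step 3: without the target, the data look masked.}
Let $\widetilde\PP_\cG$ be the law of $T$ masked trajectories of $(\omega,U,Y_U)$ that use the coins $E$. We claim that
\begin{equation}\label{eq:second}
\E\,\TV\big(\Law(Z_t\mid\cG,Z_{<t}),\ \widetilde\PP_\cG\big)\le\frac{2DT^2n_0}{n}\le\frac\eta3 .
\end{equation}
We construct a coupling. Generate $\cG$ and $Z_{<t}$, revealing $\sigma$ only on the visited slots. Independently given $\cG$, generate $\widetilde Z\sim\widetilde\PP_\cG$ together with its slots. Call a visit in $\widetilde Z$ \emph{clean} if neither its slot nor its displayed name has occurred at the same block and layer in an earlier trajectory of $Z_{<t}$ or $\widetilde Z$.

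Go through the visits in order. While they are clean, define $\sigma$ at the visited slot to be the displayed name. At the first visit that is not clean, or at the end, complete $\sigma$ from its conditional law. This samples $\sigma$ correctly. Indeed, given $Y_U$ and the values revealed so far, the name of a new slot is uniform among the unused names with its label, and a displayed name conditioned on being unused has this law. Let $Z_t$ be the slot trajectories of $\widetilde Z$, renamed by $\sigma$. Then $Z_t=\widetilde Z$ if all visits are clean.

Fix one trajectory of $\widetilde Z$ and one layer, and condition on $\cG$, on the earlier trajectories and on the block. By Lemma~\ref{lem:cover}, the slot is uniform on $n$ values. The displayed name is also uniform, since each label is carried by equally many slots and names. There are fewer than $Tn_0$ earlier trajectories, so the visit fails to be clean with probability at most $2Tn_0/n$. A union bound over the $TD$ visits proves \eqref{eq:second}.

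\paragraph{Step 4: combining the two bounds.}
Add \eqref{eq:first} and \eqref{eq:second}, and average out $Z_{<t}$ by convexity. This gives
\[
\E\,\TV\big(\Law(Z_t\mid\cG,f),\widetilde\PP_\cG\big)\le2\eta/3 .
\]
Now average out $E$, which is independent of $(\omega,U,\sigma)$. The two datasets become an ordinary dataset $Z$ and an ordinary masked dataset $\widetilde Z$. In the auxiliary experiment we obtain
\begin{equation}\label{eq:aux}
\TV\big(\Law(\omega,U,Y_U,f,Z),\ \Law(\omega,U,Y_U,f,\widetilde Z)\big)\le2\eta/3 .
\end{equation}

\paragraph{Step 5: adding the tracks of the traps.}
In the actual construction, $U$ also contains $(i,j_i)$ for each of the at most $m$ traps. Given $\omega^\theta$ and $U^0$, these $j_i$ are independent and uniform.

Let $V\subseteq[L]$ be a random set of density $p$, and let $j\in[L]$ be independent and uniform. For any set $V_0$,
\[
\PP(V\cup\{j\}=V_0)=\frac{|V_0|}{L}\,p^{|V_0|-1}(1-p)^{L-|V_0|}=\frac{|V_0|}{pL}\,\PP(V=V_0).
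\]
The total variation between $V\cup\{j\}$ and $V$ is thus $\frac12\E\big||V|/(pL)-1\big|\le1/(2\sqrt{pL})$. By \eqref{eq:params}, the laws of $(\omega,U)$ in the two experiments are within $\eta/6$.

In both experiments the permutations are uniform and independent of $(\omega,U)$, so the remaining variables in \eqref{eq:aux} are generated from $(\omega,U)$ in the same way. Each of the two laws in \eqref{eq:aux} therefore moves by at most $\eta/6$. In the actual construction,
\[
\TV\big(\Law(\omega^\theta,U,Y,f^\theta,Z^\theta),\ \Law(\omega^\theta,U,Y,f^\theta,\widetilde Z^\theta)\big)\le\eta .
\]

\paragraph{Step 6: adding the other targets.}
Given $(\omega^\theta,U,Y)$, the variables $(\sigma^\theta,Z^\theta,\widetilde Z^\theta)$ are independent of $(j,\beta,(\sigma^{\theta'})_{\theta'\ne\theta})$, by construction. The rest of $\Xi$ can therefore be appended to both laws by the same Markov kernel. This does not increase the total variation. \qed

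\section{Detailed proofs for Section~\ref{sec:upper}}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:est}}

For two candidates $f,f'$, with $u=v-v'$, define the nonnegative random variables
\[
\mathsf d=(w-w')(A-A'),\qquad\mathsf e=(w+w')\big[\gamma(u(s)-u(s'))^2+(1-\gamma)u(s)^2\big],\qquad\mathsf s=\mathsf d+\kappa\mathsf e .
\]
Let $S(f)=\E\,\mathsf s$ for the pair $(f,f^\circ)$.

\paragraph{The mean.}
Swapping $f$ and $f'$ changes the signs of $u$ and $\phi$. We also have
\[
e_f-e_{f'}=\nabla u-(A-A'),\qquad\nabla(u^2)-2u(s)\nabla u=\gamma(u(s)-u(s'))^2+(1-\gamma)u(s)^2 .
\]
Substituting gives
\[
X(f,f')+X(f',f)=\mathsf d+\kappa\mathsf e+2\kappa(1-\gamma)\E_{\mu_0}u^2+2\kappa(w+w')u(s)(A-A').
\]
Use $2|u||A-A'|\le u^2/(2H)+2H(A-A')^2$ and Lemma~\ref{lem:link}(i). The last term is then at least $-\kappa\mathsf e/2-8\kappa H^2\mathsf d=-\mathsf s/2$. So the sum is at least $\mathsf s/2$.

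Next, $\E X(f^\circ,f)\le0$ for every candidate $f$. Indeed, the residual of $f^\circ$ has mean zero given $(s,a)$. Where $v^\circ=0$, the function $u=v^\circ-v$ lies in $[-H,0]$, so $u+\kappa u^2\le0$ and Lemma~\ref{lem:kkt} applies. Therefore
\begin{equation}\label{eq:mean}
\E W(f,f^\circ)=\E[X(f,f^\circ)+X(f^\circ,f)]-2\E X(f^\circ,f)\ge S(f)/2 .
\end{equation}

\paragraph{The variance.}
Expanding the definition,
\begin{equation}\label{eq:W}
\begin{split}
W(f,f')={}&2(1-\gamma)\E_{\mu_0}u+(w+w')\nabla u\\
&+(w-w')\big[\kappa\nabla(u^2)-e_f-e_{f'}\big]-2\kappa(w+w')u(s)(e_f+e_{f'}).
\end{split}
\end{equation}
The first term is not random. We have $|u|\le H$, $|e_f|\le2H$, $w+w'\le8C$ and $\mathsf e\le16H^2\mathsf s$. By convexity, $(w+w')(\nabla u)^2\le\mathsf e$. With Lemma~\ref{lem:link}(ii), the squares of the three random terms are at most
\[
128CH^2\mathsf s,\qquad250CH^2\mathsf s/\alpha,\qquad32CH\mathsf s .
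\]
Hence $\mathrm{Var}\,W(f,f^\circ)\le1230\,CH^2S(f)/\alpha$. The sum of the random terms is at most $40CH$ in absolute value.

Apply Bernstein's inequality, \eqref{eq:mean} and a union bound, and use $\sqrt{xy}\le x/4+y$. With probability at least $1-\delta$, all $f\in\cF$ satisfy
\[
\widehat W(f,f^\circ)\ge\frac{S(f)}4-\frac{c_1CH^2\log(|\cF|/\delta)}{\alpha N},
\]
where $c_1$ is an absolute constant.

\paragraph{The selection.}
Let $f^\dagger\in\cF$ be within $\zeta$ of $f^\circ$. In \eqref{eq:W}, the derivative with respect to $w'$ is $O(H)$. With $w'$ held fixed, the expression is $O(C)$-Lipschitz in $(v',A')$ for the supremum norm. Since $\psi$ is $(10C/\alpha)$-Lipschitz, $|W(f,f^\dagger)-W(f,f^\circ)|\le c_2CH\zeta/\alpha$ for an absolute constant $c_2$. If $c_0\ge8(c_1+c_2)$, the choices of $N$ and $\zeta$ give
\[
\widehat W(f,f^\dagger)\ge\frac{S(f)}4-\frac{\alpha^2}{8H}\qquad\text{for all }f\in\cF .
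\]
By the definition of $\hat f$ and the antisymmetry of $\widehat W$,
\[
\frac{S(\hat f)}4-\frac{\alpha^2}{8H}\le\widehat W(\hat f,f^\dagger)\le\max_{f\in\cF}\widehat W(f^\dagger,f)\le\frac{\alpha^2}{8H}.
\]
So $S(\hat f)\le\alpha^2/H$. Lemma~\ref{lem:link}(iii) gives $\mathsf h\le2\alpha/H+2S(\hat f)/\alpha\le4\alpha/H$. \qed

\subsection{Proof of Lemma~\ref{lem:policy}}

\paragraph{The comparator.}
Let $a_0=\alpha\log(1+2CH/\alpha)$. We have $w^\circ\ge2C$ where $A^\circ\ge a_0$, and $w^\circ A^\circ\ge0$ everywhere. By telescoping and $d_\pi\le C\dD$,
\begin{equation}\label{eq:comp}
(1-\gamma)(J_\pi-\E_{\mu_0}v^\circ)=\E_{d_\pi}A^\circ\le a_0+C\,\E[A^\circ\one\{A^\circ\ge a_0\}]\le a_0+\tfrac12\E[w^\circ A^\circ].
\end{equation}

\paragraph{The learned policy.}
Put $x(s)=v^\circ(s)-V_{\hat\pi}(s)$ and $y(s,a)=v^\circ(s)-Q_{\hat\pi}(s,a)$. Both lie in $[-H,H]$, and $y=\gamma Px-A^\circ$. Let $\Phi(t)=t+t^2/(4H)$. This function is convex, $\Phi(0)=0$, and $\Phi'\in[\frac12,\frac32]$ on $[-H,H]$. Where $w^\circ>0$ we have $A^\circ>0$, so
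\begin{equation}\label{eq:step}
\Phi(y)\le\Phi(\gamma Px)-\tfrac12A^\circ\le\gamma P\Phi(x)-\tfrac12A^\circ .
\end{equation}

Fix a state $s$. Put $p_a=\dD(s,a)w^\circ(s,a)$, $q_a=\dD(s,a)\hat w(s,a)$, $h_a=|\sqrt{p_a}-\sqrt{q_a}|$ and $t_a=y(s,a)-x(s)$. Since $t_a=V_{\hat\pi}(s)-Q_{\hat\pi}(s,a)$, we have $|t_a|\le H$. The vector $(q_a)$ is zero or proportional to $\hat\pi(\cdot\mid s)$, so $\sum_aq_at_a=0$. Hence
\[
\sum_ap_a\big[\Phi(y(s,a))-\Phi(x(s))\big]=\Phi'(x(s))\sum_a(p_a-q_a)t_a+\sum_a\frac{p_at_a^2}{4H}\ \ge\ -11H\sum_ah_a^2 .
\]
The last step uses $|p_a-q_a|\le2\sqrt{p_a}\,h_a+h_a^2$, which gives
\[
\tfrac32|p_a-q_a||t_a|\le\frac{p_at_a^2}{4H}+9Hh_a^2+\tfrac32Hh_a^2 .
\]
Sum over $s$ and apply \eqref{eq:step}. This gives
\[
\E[w^\circ\nabla\Phi(x)]\ge\tfrac12\E[w^\circ A^\circ]-11H\mathsf h .
\]
Where $v^\circ=0$ we have $x\in[-H,0]$, so $\Phi(x)\le0$. Lemma~\ref{lem:kkt} therefore applies to $\Phi(x)$. Since $x\le\Phi(x)$,
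\[
(1-\gamma)(\E_{\mu_0}v^\circ-J_{\hat\pi})\le(1-\gamma)\E_{\mu_0}\Phi(x)\le-\E[w^\circ\nabla\Phi(x)]\le-\tfrac12\E[w^\circ A^\circ]+11H\mathsf h .
\]
Adding \eqref{eq:comp} proves the lemma. \qed

\end{document}
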